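# Multi-cluster Games in Open Networks: A Corrected Tracking Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Meng and Lu (2026) state an expected error bound for projected gradient tracking in multi-cluster games whose players arrive and leave at random. This note shows that the bound is false as printed, for every choice of stepsizes, and gives a short, self-contained proof of a corrected version. Two changes are made: the tracking error receives a constant weight, and a cluster restarts its gradient trackers when its membership changes. The proof uses the original assumptions, uniform Lipschitz and edge-weight bounds, independent events, and small stepsizes scaled by cluster size. It recovers the original expression for the rate, and also the original offset whenever that offset is positive and the stepsize is small enough. Without restarts, the weighted bound holds with one additional explicit term.

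**Keywords:** Multi-cluster games, open networks, gradient tracking, expected convergence, counterexample.

## 1. INTRODUCTION

In a multi-cluster game, the members of each cluster minimize a shared cost while the clusters compete. For a fixed population, gradient tracking finds the Nash equilibrium (NE) at a linear rate. Meng and Li (2023) treated the unconstrained case through a $3\times3$ comparison matrix and eigenvalue perturbation. Zimmermann et al. (2022) treated compact constraint sets through the spectral radius of a $2\times2$ matrix. Nguyen et al. (2024) handled projections by an additional averaging step.

Open networks add a difficulty, because a change of membership can destroy the identity between the sum of the trackers and the sum of the gradients. Makridis et al. (2025) restore this identity in distributed optimization by resetting the trackers. Lei et al. (2026) preserve it in multi-coalition games by a handover from departing players, and bound the error between consecutive population changes.

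Sun, Meng and Lu (2026), cited below as SML, let population changes occur at random. Their Theorem 1 bounds the expected error at every time. It rests on a one-step contraction (their Lemma 2) and three further lemmas, all stated without proof. The contraction is false, and so is the theorem. **Hence the printed statement cannot be proved, and the result established here is a corrected one.** The contributions are as follows.

1. Two examples refute the printed theorem. The first shows that the error functional must be changed. The second shows that the printed algorithm can retain an error proportional to its initial state forever.
2. With a weighted tracking error and restarts, the bound of SML is proved under Assumptions 1–8 for small stepsizes. Its offset is recovered under the additional condition (8). A bound for the algorithm without restarts follows from the same argument.
3. The proof uses one scalar Lyapunov function and no comparison matrix or eigenvalue computation. A single negative term from the projection inequality cancels the coupling between strategies and trackers. No lemma of SML and no earlier convergence theorem is assumed.

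Several ingredients are borrowed. The weights $\pi$ come from Meng and Li (2023), the restart from Makridis et al. (2025), and the final conditioning on the event type from SML. Splitting the error into consensus and disagreement parts is standard (Bianchi and Grammatico, 2021). So is retaining the step length in an analysis of constrained gradient tracking (Sun, Scutari and Daneshmand, 2022).

Section 2 gives the model and the printed claim. Section 3 proves the corrected theorem, Section 4 contains the counterexamples, and Section 5 concludes.

**Notations:** $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms, $\mathbf 1$ is an all-ones vector, and $[m]=\{1,\dots,m\}$. The projection onto a closed convex set $C$ is $P_C$. A bold matrix $\mathbf x$ has one row $x_r^\top$ for each player $r$, and $\mathbf x_i$ consists of the rows of cluster $i$. Time indices are dropped within a single step, and $+$ marks a value after that step.

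## 2. PROBLEM FORMULATION

There are $m$ clusters. At time $k$, cluster $i$ has a player set $\mathscr V_i^k$ of size $n_i^k$, and $n^k=\sum_i n_i^k\le N$. The players present at time $0$, called baseline players, never leave. One baseline player in each cluster is its representative. At each time $k\ge1$, the event $Z^k$ is an update $\eta_u$, an arrival $\eta_a$ or a departure $\eta_d$, with probabilities $p_u,p_a,p_d$.

Cluster $i$ chooses its strategy in a nonempty closed convex set $\Omega_i\subset\mathbb R^{q_i}$. Put $q=\sum_i q_i$, and let $C_i\subset\mathbb R^q$ consist of the vectors whose $i$th block lies in $\Omega_i$. Player $r=(i,j)$ has a cost $f_{ij}$ with partial gradient $g_r=\nabla_i f_{ij}$. We regard $g_r$ as an $\mathbb R^q$-valued map that vanishes outside block $i$, and set

$$F_i^k=\frac1{n_i^k}\sum_{r\in\mathscr V_i^k}g_r,\qquad F^k=\sum_{i=1}^mF_i^k .$$

The NE $x^{*,k}\in\prod_i\Omega_i$ is characterized by

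$$\langle F_i^k(x^{*,k}),\,\xi-x^{*,k}\rangle\ge0\qquad(\xi\in C_i,\ i\in[m]).\tag{1}$$

Assumptions 1–7 are those of SML.

**Assumption 1.** Each $g_r$ is Lipschitz on $\mathbb R^q$.

**Assumption 2.** Each $F^k$ is $\mu$-strongly monotone on $\mathbb R^q$, where $\mu>0$.

These give the standard existence and uniqueness of $x^{*,k}$.

**Assumption 3.** Every non-baseline player satisfies $\|g_r(x^{*,0})\|\le M$.

**Assumption 4.** An arrival event adds between $0$ and $\bar A$ players to each cluster.

**Assumption 5.** A departure event removes between $0$ and $\bar D$ players from each cluster.

**Assumption 6.** The graph of the representatives and the graph of each cluster are undirected and connected. Their weight matrices $W_0$ and $W_i^k$ are doubly stochastic with positive diagonals.

**Assumption 7.** A newcomer has at least $c\ge1$ neighbors in its cluster who were already present.

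SML use one contraction factor at all times and factor an expectation over the event type. The next assumption makes explicit the uniformity and independence behind these steps.

**Assumption 8.** One Lipschitz constant $L$ serves all players, all positive edge weights are at least a fixed $\underline w>0$, and $Z^{k+1}$ is independent of the history up to time $k$.

Each player keeps an estimate $x_r\in\mathbb R^q$ of the joint strategy, whose $i$th block is its own strategy. It also keeps a tracker $v_r$, supported on block $i$. Let $\bar v_i$ be the mean tracker of cluster $i$. Put $d_r=2$ for representatives and $d_r=1$ for all other players, and let $\pi_r^k=d_r/(n^k+m)$. The strategy error and the tracking error are

$$\mathcal E^k=\Big(\sum_r\pi_r^k\|x_r^k-x^{*,k}\|^2\Big)^{1/2},\qquad T^k=\sum_{i=1}^m\big\|\mathbf v_i^k-\mathbf 1(\bar v_i^k)^\top\big\|_F .$$

Define

$$B=\frac{2mM}{\mu}\Big(1-\frac{\min_i n_i^0}{N}\Big),\qquad \kappa_a=\sqrt{1+\frac{\bar A}{c}},\qquad \kappa_d=\sqrt{1+\frac{m\bar D}{n^0+m}},$$

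and $\gamma_1=p_u\gamma+p_a\kappa_a+p_d\kappa_d$. Theorem 1 of SML asserts that, for some $\gamma\in(0,1)$ and all $k\ge0$,

$$\mathbb E[\mathcal E^{k+1}+T^{k+1}]\le\gamma_1^{k+1}\,\mathbb E[\mathcal E^0+T^0]+\frac{1-\gamma_1^{k+1}}{1-\gamma_1}(p_a+p_d)\,2B.\tag{2}$$

Here and below, the fraction means $k+1$ when $\gamma_1=1$.

## 3. MAIN RESULT

Let $\widetilde W_0$ equal $W_0$ on the representatives and zero elsewhere, and set

$$\mathscr W=\operatorname{diag}(d)^{-1}\big(\operatorname{diag}(W_1,\dots,W_m)+\widetilde W_0\big).$$

The matrix in parentheses has row sums and column sums $d_r$. Hence $\mathscr W\mathbf 1=\mathbf 1$ and $d^\top\mathscr W=d^\top$.

---

**Algorithm 1.** Start from $x_r^0\in C_i$ and $v_r^0=g_r(x_r^0)$.

* **Update.** Every player $r\in\mathscr V_i$ computes
$$x_r^+=P_{C_i}\big[(\mathscr W\mathbf x)_r-\alpha_iv_r\big],\qquad v_r^+=(W_i\mathbf v_i)_r+g_r(x_r^+)-g_r(x_r).$$
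* **Arrival or departure.** Remaining players keep their variables. A newcomer takes the average of $(x_l,v_l)$ over its neighbors $l$ in the cluster who were already present.
* **Restart.** If the membership of a cluster has just changed, each of its players then sets $v_r^+=g_r(x_r^+)$.

---

Without the restart, this is the algorithm of SML. Throughout this section $\alpha_i=\alpha/(n_i^k+1)$, which is the scaling used in their simulation.

Define the tracking defect by

$$\delta_i=\bar v_i-\frac1{n_i}\sum_{r\in\mathscr V_i}g_r(x_r),\qquad \delta=\Big(\sum_i\|\delta_i\|^2\Big)^{1/2}.$$

It is initially zero, and updates preserve it because $\mathbf 1^\top W_i=\mathbf 1^\top$. With restarts, therefore, $\delta^k=0$ for all $k$.

Assumptions 1–8 are in force for the rest of this section. The first two lemmas fix the constants.

**Lemma 1.** There is an $\varepsilon\in(0,1)$, depending only on $N$ and $\underline w$, such that each pair $(A,\omega)=(\mathscr W,d)$ or $(W_i,\mathbf 1)$ satisfies

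$$\sum_r\omega_r\|(A\mathbf y)_r\|^2\le(1-\varepsilon)^2\sum_r\omega_r\|y_r\|^2\quad\text{whenever}\quad\sum_r\omega_ry_r=0 .$$

*Proof:* It suffices to treat scalar $y_r$. Jensen's inequality and $\omega^\top A=\omega^\top$ give the bound with factor $1$. Since $A_{rr}>0$, equality forces $y_l=y_r$ whenever $A_{rl}>0$. By connectivity $\mathbf y$ is then constant, hence zero. The admissible matrices and the mean-zero unit vectors form finitely many compact sets, so the strict inequality is uniform. ∎

**Lemma 2.** For all $k$, $\|x^{*,k}-x^{*,0}\|\le B/2$.

*Proof:* Put $\xi=x^{*,0}-x^{*,k}$. Strong monotonicity and (1) give $\mu\|\xi\|^2\le\sum_i\langle F_i^k(x^{*,0}),\xi\rangle$. In the $i$th term, the baseline players contribute $(n_i^0/n_i^k)\langle F_i^0(x^{*,0}),\xi\rangle$, which is nonpositive by (1) at time $0$. The other players contribute at most $(1-n_i^0/N)M\|\xi\|$. Summing over $i$ gives the claim. ∎

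Let $H=\max\{M,\ \max_{r\text{ baseline}}\|g_r(x^{*,0})\|\}$, $S=N+m$ and $K=LS$. Choose

$$0<\alpha\le\frac{\varepsilon^3\mu}{800L^2S^3},\qquad \theta=\frac{4\alpha}{\varepsilon},\qquad h=\frac{\alpha\mu}{8S},\qquad\gamma=1-h.\tag{3}$$

Applying Assumption 2 to points that differ in one block shows that $\mu\le L$. Substitution in (3) then gives

$$h\le\frac{\varepsilon}{64},\qquad \theta K\le\frac1{4S},\qquad 2\alpha L+2\theta K\le\frac{10\alpha K}{\varepsilon}\le\sqrt{\varepsilon h}.\tag{4}$$

Write $s=n+m$, $s_0=n^0+m$ and $\hat s=(s+s_0)/2$. Normalizing by $\hat s$ instead of $s$ will leave a margin that pays for the restart. Define

$$\langle\mathbf x,\mathbf y\rangle_*=\frac1{\hat s}\sum_rd_r\langle x_r,y_r\rangle,\qquad \mathbf e=\mathbf x-\mathbf 1(x^*)^\top,\qquad e=\|\mathbf e\|_*,\qquad\Psi=e+\theta T,$$

where $x^*$ is the current NE. Since $s_0\le\hat s\le s\le\min\{2\hat s,S\}$, we have $\mathcal E^k\le e^k$, with equality at $k=0$. Moreover, for every vector $\xi$ and matrix $\mathbf y$,

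$$\|\mathbf 1\xi^\top\|_*\le\sqrt2\,\|\xi\|,\qquad\sum_i\|\mathbf y_i\|_F\le\sqrt{m\hat s}\,\|\mathbf y\|_*\le S\|\mathbf y\|_*.\tag{5}$$

The next lemma replaces Lemma 2 of SML.

**Lemma 3.** At an update, $\Psi^+\le\gamma\Psi+2\alpha\delta$.

*Proof:* Let $u=\sum_r\pi_r(x_r-x^*)$ and $\bar x=x^*+u$. Split $\mathbf e$ orthogonally into $\mathbf u=\mathbf 1u^\top$ and $\mathbf y=\mathbf e-\mathbf u$. Set

$$a=\|\mathbf u\|_*,\qquad b=\|\mathbf y\|_*,\qquad w=b+\|\mathbf e^+-\mathscr W\mathbf e\|_*,\qquad\rho=e+e^+ .$$

We have $\mathscr W\mathbf e=\mathbf u+\mathscr W\mathbf y$, and $\mathscr W\mathbf y$ has zero weighted mean. Lemma 1 therefore gives

$$\|\mathscr W\mathbf e\|_*^2\le e^2-\varepsilon b^2,\qquad\|\mathbf e^+-\mathbf u\|_*\le w .$$

Consequently $\rho\le2(a+w)$ and $\|\mathbf e^+-\mathbf e\|_*\le2w$.

*Projection.* Let $\mathbf z$ have rows $z_r=(v_r-F_i(x^*))/(n_i+1)$. Test the projection defining $x_r^+$ at $x^*$, and use (1) with $\xi=x_r^+$. Summing with weights $d_r/\hat s$ gives $\langle\mathbf e^+-\mathscr W\mathbf e+\alpha\mathbf z,\mathbf e^+\rangle_*\le0$. Equivalently,

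$$(e^+)^2+\|\mathbf e^+-\mathscr W\mathbf e\|_*^2\le\|\mathscr W\mathbf e\|_*^2-2\alpha\langle\mathbf z,\mathbf e^+\rangle_* .$$

Since $w^2\le2b^2+2\|\mathbf e^+-\mathscr W\mathbf e\|_*^2$, it follows that

$$(e^+-e)\rho+\frac\varepsilon2w^2\le-2\alpha\langle\mathbf z,\mathbf e^+\rangle_*.\tag{6}$$

*Monotonicity.* Write $\mathbf z=\mathbf z'+\mathbf z''$, where $z_r'=(F_i(\bar x)-F_i(x^*))/(n_i+1)$. Then $\|\mathbf z'\|_*\le La$. The weights $d_r$ of cluster $i$ sum to $n_i+1$, so

$$\langle\mathbf z',\mathbf u\rangle_*=\frac{\langle F(\bar x)-F(x^*),u\rangle}{\hat s}\ge\frac{\mu\|u\|^2}{\hat s}\ge\frac\mu Sa^2 .$$

The remainder satisfies

$$(n_i+1)z_r''=(v_r-\bar v_i)+\delta_i+\frac1{n_i}\sum_{l\in\mathscr V_i}\big(g_l(x_l)-g_l(\bar x)\big).$$

Because $d_r/(n_i+1)^2\le1/n_i$, $\hat s\ge1$ and $x_l-\bar x=y_l$, these three terms contribute at most $T$, $\delta$ and $Lb$ to $\|\mathbf z''\|_*$. Thus

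$$\begin{aligned}\langle\mathbf z,\mathbf e^+\rangle_*&=\langle\mathbf z',\mathbf u\rangle_*+\langle\mathbf z',\mathbf e^+-\mathbf u\rangle_*+\langle\mathbf z'',\mathbf e^+\rangle_*\\&\ge\frac\mu Sa^2-Law-(T+\delta+Lb)e^+\ \ge\ \frac\mu Sa^2-(T+\delta+Lw)\rho .\end{aligned}$$

Inserting this in (6) gives

$$(e^+-e)\rho+\frac\varepsilon2w^2+16ha^2\le2\alpha(T+\delta+Lw)\rho .$$

Now $16h\le\varepsilon/4$ and $\rho^2\le8(a^2+w^2)$. By the arithmetic–geometric mean inequality,

$$\frac\varepsilon2w^2+16ha^2\ge\frac\varepsilon4w^2+2h\rho^2\ge\big(\sqrt{\varepsilon h}\,w+h\rho\big)\rho .$$

Dividing by $\rho$ and using $\rho\ge e$, we obtain

$$e^+\le(1-h)e+2\alpha(T+\delta)-\big(\sqrt{\varepsilon h}-2\alpha L\big)w.\tag{7}$$

If $\rho=0$, then $w=0$ and (7) is trivial.

*Cancellation.* Subtracting a cluster mean does not increase the Frobenius norm. The tracker update, Lemma 1 and (5) therefore give

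$$T^+\le(1-\varepsilon)T+K\|\mathbf e^+-\mathbf e\|_*\le(1-\varepsilon)T+2Kw .$$

Add $\theta$ times this inequality to (7). By (4), the total coefficient of $w$ is nonpositive. Since $2\alpha=\varepsilon\theta/2$,

$$\Psi^+\le(1-h)e+(1-\varepsilon/2)\theta T+2\alpha\delta\le\gamma\Psi+2\alpha\delta .\qquad∎$$

Arrivals and departures can be treated together.

**Lemma 4.** Let $\kappa=\kappa_a$ at an arrival and $\kappa=\kappa_d$ at a departure. With restarts, $\Psi^+\le\kappa\Psi+\frac32B+\theta SH$. Without restarts, $\Psi^+\le\kappa\Psi+2B$.

*Proof:* If nobody moves, then $\Psi^+=\Psi$. Suppose instead that $\ell\ge1$ players move. Put $\zeta=\|\mathbf x^+-\mathbf 1(x^*)^\top\|_*$, using the new norm and the old NE.

At an arrival, Jensen's inequality gives $\|x_r^+-x^*\|^2\le c^{-1}\sum_{l\in\mathscr V_i}\|x_l-x^*\|^2$ for each newcomer $r$ in cluster $i$. Also $\hat s^+\ge\hat s+\frac12$. Hence

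$$\zeta^2\le\frac{\hat s}{\hat s^+}\,\kappa_a^2e^2\le\Big(1-\frac1{2S}\Big)\kappa_a^2e^2 .$$

At a departure, rows are only deleted, so $\zeta^2\le(\hat s/\hat s^+)e^2$. Since $\ell\le m\bar D$ and $s_0+\ell\le S$,

$$\frac{\hat s}{\hat s^+}\le1+\frac{\ell}{2s_0}=\Big(1+\frac\ell{s_0}\Big)\Big(1-\frac{\ell}{2(s_0+\ell)}\Big)\le\kappa_d^2\Big(1-\frac1{2S}\Big).$$

In both cases $\zeta\le(1-\frac1{4S})\kappa e$. By Lemma 2 the NE moves by at most $B$, so (5) gives $e^+\le\zeta+\sqrt2B$.

Without restarts, the same averaging or deletion argument applies to the vectors $v_r-\bar v_i$. Recentering at the new mean can only decrease their sum of squares. Thus $T^+\le\kappa T$, which proves the second claim.

In a restarted cluster, Lemma 2 gives $\|v_r^+\|\le H+LB/2+L\|x_r^+-x^*\|$. The other clusters keep their trackers. By (5) and $\sum_i\sqrt{n_i^+}\le S$, we get $T^+\le T+SH+KB/2+K\zeta$. Therefore

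$$\Psi^+\le(1+\theta K)\zeta+\theta T+\big(\sqrt2+\tfrac12\theta K\big)B+\theta SH .$$

Finally, $\theta K\le\frac1{4S}\le\frac18$ gives $(1+\theta K)\zeta\le\kappa e$ and $\sqrt2+\frac12\theta K<\frac32$. ∎

**Theorem 1.** Let Assumptions 1–8 hold, let $\alpha_i=\alpha/(n_i^k+1)$, and choose $\alpha,\theta,\gamma$ as in (3). Put $\Phi^k=\mathcal E^k+\theta T^k$ and $\gamma_1=p_u\gamma+p_a\kappa_a+p_d\kappa_d$.

(i) With restarts, for all $k\ge0$,

$$\mathbb E[\Phi^{k+1}]\le\gamma_1^{k+1}\,\mathbb E[\Phi^0]+\frac{1-\gamma_1^{k+1}}{1-\gamma_1}(p_a+p_d)\,R,\qquad R=\tfrac32B+\theta SH .$$

In particular, $R$ may be replaced by $2B$ if

$$8\alpha SH\le\varepsilon B.\tag{8}$$

Condition (8) holds for all sufficiently small $\alpha$ when $B>0$.

(ii) Without restarts, for all $k\ge0$,

$$\mathbb E[\Phi^{k+1}]\le\gamma_1^{k+1}\,\mathbb E[\Phi^0]+\frac{1-\gamma_1^{k+1}}{1-\gamma_1}(p_a+p_d)\,2B+2\alpha p_u\sum_{l=0}^k\gamma_1^{k-l}\,\mathbb E[\delta^l].$$

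*Proof:* Let $R'=R$ in case (i) and $R'=2B$ in case (ii). Lemmas 3 and 4 hold along every sample path, and $Z^{k+1}$ is independent of the past. Hence

$$\mathbb E[\Psi^{k+1}]\le\gamma_1\mathbb E[\Psi^k]+(p_a+p_d)R'+2\alpha p_u\mathbb E[\delta^k].$$

Iterate, and use $\Phi^{k+1}\le\Psi^{k+1}$ and $\Phi^0=\Psi^0$. In case (i), every $\delta^k$ is zero, and (8) says that $\theta SH\le B/2$. ∎

**Remark 1.** The weight $\theta$ amounts to a choice of units. Multiplying all costs by $\theta$ and dividing $\alpha$ by $\theta$ leaves the strategies, the NE and $B$ unchanged, and multiplies $T^k$ by $\theta$. Under (8), part (i) is thus exactly (2) for the restarted algorithm in these units. If also $\theta\le1$, the right side of (2) bounds $\mathbb E[\mathcal E^{k+1}]$ in the original units.

**Remark 2.** As in SML, the bound gives linear convergence to a neighborhood only when $\gamma_1<1$. Here this means $p_a(\kappa_a-1)+p_d(\kappa_d-1)<p_uh$. The constants are conservative and are not claimed to cover the simulation in SML. If $B=0<H$, part (i) keeps the term $\theta SH$ in place of a zero offset. Players must know the size of their own cluster to set the stepsize, and this also tells them when to restart.

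## 4. COUNTEREXAMPLES

Both examples satisfy Assumptions 1–8 and work for every $m\ge1$. Take $\Omega_i=\mathbb R$ and $\bar A=\bar D=c=1$, and let all graphs be complete with uniform weights. The cost of a player in cluster $i$ depends only on the $i$th coordinate, denoted by $t$. In both examples the NE is $0$ at all times.

**Example 1 (the unweighted bound fails, with or without restarts).** Fix any probabilities with $p_u>0$, and put $L=4/p_u$. Each cluster has a representative with cost $\frac L2(t-1)^2$ and a second baseline player with cost $\frac L2(t+1)^2$. Newcomers have cost $\frac L2t^2$. Then $\mu=L$, and $M=1$ is admissible, so $B\le2m/L\le m/2$.

Start the representatives at $\mathbf 1\in\mathbb R^m$ and the other players at $-\mathbf 1$. All trackers are zero, so $\mathcal E^0=\sqrt m$ and $T^0=0$. Whatever the stepsizes, an update at time $1$ moves the representatives to $\frac12\mathbf 1$ and the other players to $0$. The two trackers in each cluster become $-L/2$ and $L$. Thus

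$$T^1=\frac{3\sqrt2}{4}\,mL>mL,$$

which already contradicts the contraction $\mathcal E^1+T^1\le\gamma(\mathcal E^0+T^0)$ in Lemma 2 of SML.

At $k=0$, the left side of (2) exceeds $p_umL=4m$. Since $\gamma_1\le\sqrt2$, the right side is at most $\sqrt{2m}+m<4m$. So (2) fails for all stepsizes and all $\gamma\in(0,1)$.

**Example 2 (a weight does not rescue the printed algorithm).** Let $p_a,p_u>0$. Each cluster begins with its representative alone, who has cost $\frac12t^2$ and estimate $\lambda\mathbf 1$, where $\lambda>0$. The first arrival event adds one player with cost $t^2$ to each cluster. Nobody else ever joins or leaves. Run the algorithm without restarts, with any positive stepsizes that depend only on the population, and let $\Phi^k=\mathcal E^k+\theta T^k$ for any $\theta>0$.

Fix a cluster $i$, and write $t_1,t_2$ for its two strategies and $v_1,v_2$ for its scalar trackers. On the event $Z^1=\eta_a$, all four equal $\lambda$ at time $1$. Since updates preserve the defect,

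$$v_1^k+v_2^k=t_1^k+2t_2^k-\lambda\qquad(k\ge1).$$

If also $Z^{k+1}=\eta_u$, then $t_2^{k+1}=\frac12(t_1^k+t_2^k)-\alpha_iv_2^k$. Combining the two identities gives

$$\lambda=t_1^k+2t_2^k-(v_1^k-v_2^k)-\frac{t_1^k+t_2^k-2t_2^{k+1}}{\alpha_i}\le C\,(\Phi^k+\Phi^{k+1}),$$

where $C$ depends only on $m$, $\alpha_i$ and $\theta$. The two events occur together with probability $p_ap_u$. Therefore

$$\limsup_{k\to\infty}\mathbb E[\Phi^k]\ge\frac{p_ap_u}{2C}\,\lambda .$$

As $\lambda$ is arbitrary, the printed algorithm admits no bound consisting of a vanishing term plus a radius independent of the initial state. In particular, the last term of Theorem 1(ii) cannot be dropped when $\gamma_1<1$.

With restarts, one may take $M=B=H=0$ in this example. For stepsizes as in (3), Theorem 1(i) then gives $\mathbb E[\Phi^k]\le\gamma_1^k\Phi^0$.

## 5. CONCLUSION

The bound of SML fails for two independent reasons: its unweighted error need not contract, and its arrival rule can bias the trackers permanently. Weighting the tracking error and restarting the trackers repair both faults. Under Assumptions 1–8 and the stepsize conditions (3) and (8), the original form of the bound then follows from one scalar inequality for updates and one for population changes. Whether a comparable bound holds for substantially larger stepsizes or event probabilities is not settled here.
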